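# Beyond the Austin Candidates: Two Large Finite Magmas and Eight New Order-Five Austin Laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Equational Theories Project left 24 magma laws of order five for which the existence of a nontrivial finite model was unknown. Zhao, Wu, Yang, and Miao found infinite trace-tree models for two of them, E17260 and its dual E28740, and asked whether these are Austin laws. We show that they are not: E17260 has an explicit model with 261,250 elements. A second construction gives nontrivial finite models for another dual pair. For eight further laws on the list, we prove that every finite model is trivial and construct an infinite model, so these eight are new Austin laws. This decides Austin status for twelve of the 24 laws. Four more receive infinite models, but their finite side remains open. All proofs are elementary and use no computer search.

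## 1 Introduction

A magma is a set with one binary operation. An identity for magmas is an *Austin law* if it has an infinite model but no nontrivial finite model [1,7]. No algorithm decides whether a given identity has a nontrivial finite model [9], and the question is hard for some very short identities.

The Equational Theories Project (ETP) examined all laws with five occurrences of the operation [2,4]. It found ten Austin laws and 96 further candidates whose finite models are all trivial. For another 24 laws, it could settle neither the finite nor the infinite side. Following Zhao et al. [10], we call this last set Open-24.

The trace-tree search of [10] constructs infinite models. It yields 28 new Austin laws among the 96 candidates, where ETP supplies the finite half of the proof. It also succeeds on one dual pair in Open-24, E17260/E28740. The authors ask whether this pair is Austin too.

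The answer is no, and we also decide five other dual pairs. Table 1 lists the results, with the operation written as juxtaposition.

**Table 1.** Results on Open-24. Each row displays the first law of the pair.

| Law / dual | Identity | Nontrivial finite model | Infinite model | Austin |
|---|---|---|---|---|
| E17260 / E28740 | $x\simeq(yx)(z(x(zz)))$ | yes | yes [10] | no |
| E23354 / E23337 | $x\simeq((yx)y)(x(xz))$ | yes | yes | no |
| E17286 / E28626 | $x\simeq(yx)(z(z(xz)))$ | no | yes | yes |
| E21714 / E24200 | $x\simeq(y(yx))(x(xz))$ | no | yes | yes |
| E21866 / E24201 | $x\simeq(y(zx))(x(xw))$ | no | yes | yes |
| E22446 / E22591 | $x\simeq(y(xx))((xz)z)$ | no | yes | yes |
| E21864 / E24199 | $x\simeq(y(zx))(x(xy))$ | open | yes | open |
| E21865 / E24197 | $x\simeq(y(zx))(x(xz))$ | open | yes | open |

In each of these laws, $x$ occurs in both factors of the outermost product. Neither factor need determine $x$ alone, so the usual argument that an injective self-map of a finite carrier is onto has no immediate application. The finite question is whether the information in $x$ can be shared between the two factors.

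We make three contributions:

1. Finite models for E17260 and E23354, in which the left factor specifies a set containing $x$ and the right factor selects $x$ by its color.
2. Finite triviality proofs for four duality classes, by counting triples of elements or edges of a graph.
3. Three infinite tree models that complete eight Austin classifications, all outside ETP's ten known laws and 96 candidates.

Section 2 sets up notation. Sections 3, 4, and 5 treat the three contributions in order, and Section 6 assembles the classification.

## 2 Problem setting

### 2.1 Laws and duality

A magma $(M,\diamond)$ is *trivial* if it has at most one element. We abbreviate $a\diamond b$ to $ab$ and $aa$ to $a^2$. ETP numbers serve only as labels: every proof concerns the identity displayed in Table 1.

The *dual* of a law is its mirror image. A magma satisfies a law exactly when its opposite magma satisfies the dual. It therefore suffices to treat one law from each row.

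### 2.2 The column graph

The *column graph* of a magma has an edge $a\to x$ whenever $a=yx$ for some $y$. Thus $ab\to b$ always holds. Write $\operatorname{In}(x)$ and $\operatorname{Out}(a)$ for the in- and out-neighborhoods.

Section 4 studies this graph in a given magma. Sections 3 and 5 work in the other direction. There an arrow denotes a relation defined in advance, and the operation is built so that $ab\to b$. Auxiliary terminology is local to each subsection.

## 3 Finite models from colorings

### 3.1 A model of E17260

The left factor $yx$ is an in-neighbor of $x$. If the out-neighbors of every vertex have distinct colors, the right factor need only transmit the color of $x$. The diagonal case $x=zz$ requires separate treatment.

Define a successor $k\mapsto k^+$ on $\{0,1,2,3,4\}$ by $0\mapsto1\mapsto2\mapsto3\mapsto4\mapsto2$. Then $k^+\ne k$, $k^{++}\ne k$, and $k^{++}\ge2$. Put
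$$\Theta=(\mathbb Z_4\sqcup\{*\})\times\{0,\dots,4\},$$
and fix a bijection $\nu:\Theta\to\{0,\dots,24\}$. A *color* is a triple $\varphi=(\lambda,k,i)\in\Theta\times\mathbb Z_{50}$.

The carrier consists of the following formal symbols, where $\varphi=(\lambda,k,i)$ is a color, $l\in\mathbb Z_4$, and $g,r\in\mathbb Z_{50}$. We call $l$ the *level*. The table also assigns to each element a color $\chi(x)$ and an intended square $q(x)$.

| Kind | $x$ | $\chi(x)$ | $q(x)$ |
|---|---|---|---|
| square | $s(l,g,r)$ | $(l,0,r)$ | $s(l+1,r,g)$ |
| code | $c(\varphi,l,g)$ | $(l,k^+,i+g)$ | $s(l+2,\nu(\lambda,k),i+1)$ |
| key | $d(\varphi)$ | $(*,k^+,i)$ | $s(0,25+\nu(\lambda,k),i+1)$ |

There are $10{,}000+250{,}000+1{,}250=261{,}250$ elements. If $q(z)=s(l,g,r)$, put $e(z)=c(\chi(z),l+1,r)$. The edges are, for all values of the parameters,
$$q(x)\to x,\qquad x\to d(\chi(x)),\qquad q(z)\to e(z),$$
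$$c(\varphi,l,g)\to s(l,g,r),\qquad d(\varphi)\to c(\varphi,l,g).$$

**Lemma 1 (Separation by colors).** Distinct out-neighbors of a vertex have distinct colors. No out-neighbor of $d(\varphi)$ has color $\varphi$.

*Proof.* The out-neighbors of a code $c(\varphi,l,g)$ are one key and the squares $s(l,g,r)$. Their colors are distinct.

The out-neighbors of $d(\varphi)$ are the codes $c(\varphi,l,g)$, of colors $(l,k^+,i+g)$, and one key, of color $(*,k^{++},i)$. These colors are distinct, and none has middle coordinate $k$.

Let $a=s(l,g,r)$. The only square that $q$ maps to $a$ is $z_0=s(l-1,r,g)$. Let $Z$ be the set of other preimages. If $Z$ is nonempty, then $g$ and $r$ determine a color $\varphi=(\lambda,k,r-1)$, and $Z$ is either $\{c(\varphi,l-2,h):h\in\mathbb Z_{50}\}$ or $\{d(\varphi)\}$. The out-neighbors of $a$ are:

- $z_0$, of color $(l-1,0,g)$;
- $e(z_0)$, of color $(l+1,1,g+r)$;
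- $d(\chi(a))$, of color $(*,1,r)$;
- the members of $Z$, with distinct colors $(l-2,k^+,\cdot)$ or the single color $(*,k^+,r-1)$;
- the elements $e(z)$ for $z\in Z$, with distinct colors $(l+1,k^{++},\cdot)$.

The levels $l-1,l+1,l-2$ are distinct and $k^{++}\ne1$, so no color repeats. ∎

Set $a\diamond a=q(a)$. For distinct operands, set
$$a\diamond s(l,g,r)=c(\chi(a),l,g),$$
$$a\diamond c(\varphi,l,g)=\begin{cases}q(z)&\text{if }c(\varphi,l,g)=e(z)\text{ and }a\to q(z)\text{ for some }z,\\ d(\varphi)&\text{otherwise,}\end{cases}$$
$$a\diamond d(\varphi)=\begin{cases}x&\text{if }a\to x\text{ and }\chi(x)=\varphi,\\ q(d(\varphi))&\text{if there is no such }x.\end{cases}$$
In the second formula, $q(z)$ necessarily has color $(l-1,0,g)$. Lemma 1 therefore makes the operation well defined. In every case $ab\to b$.

**Theorem 1 (Finite model of E17260).** This magma with 261,250 elements satisfies $x\simeq(yx)(z(x(zz)))$.

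*Proof.* Put $a=yx$, so $a\to x$, and write $zz=s(l,g,r)$.

Suppose first that $x\ne zz$. Then $u=x(zz)=c(\chi(x),l,g)$. We have $z\ne u$, because $q(u)$ has level $l+2$. The element $z$ is a square of level $l-1$, a code of level $l-2$, or a key. In each case, every square in $\operatorname{Out}(z)$ has level $l-2$. The first branch for $z\diamond u$ would require one of level $l-1$, so $zu=d(\chi(x))$. Lemma 1 gives $a\ne d(\chi(x))$. Hence $a\diamond d(\chi(x))=x$.

Now suppose that $x=zz$. Then $u=x(zz)=s(l+1,r,g)$. Again $q(u)$ has level $l+2$, so $z\ne u$ and $zu=e(z)$. Every square in $\operatorname{Out}(e(z))$ has level $l+1$, whereas $a\to x$ and $x$ has level $l$. Thus $a\ne e(z)$, and $a\diamond e(z)=q(z)=x$. ∎

### 3.2 A model of E23354

Here $(yx)y$ will be a *register* that names a set containing $x$. The element $x(xz)$ will be a *key* that carries the color of $x$.

Let $V=\mathbb Z_{19}$, and write $k\Rightarrow k'$ if $k'-k\in\{1,4,5,6,7,9,11,16,17\}$, the set of nonzero squares. This is the Paley tournament, so $\Rightarrow$ is asymmetric. There are at least four two-step paths from any vertex to any other. By scaling, it suffices to check the differences $1=4+16=9+11$ and $-1=1+17=7+11$.

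Put $J=V\sqcup\{\alpha,\beta,\gamma\}$ and $I=V\sqcup(\mathbb Z_3\times J)$. For $i\in I$ and $j\in J$, let $i\oplus j=(0,j)$ if $i\in V$, and $i\oplus j=(l+1,j)$ if $i=(l,j_0)$. Then
$$i\oplus j\ne i,\qquad (i\oplus j)\oplus j'\ne i.\tag{1}$$

A *type* is an element of $V\sqcup(I\times J)$. A *block* is a set of types of one of three forms: $\varnothing$; $\{k\}$ with $k\in V$; or $\{i\}\times J'$ with $\varnothing\ne J'\subseteq J$. The finite carrier has two kinds of elements.

- A *register* is a triple $c=(k,h,S)$, where $k\in V$, $h\ne k$ is a type, and $S$ is a block. We require $k\Rightarrow k'$ if $S=\{k'\}$ with $k'\in V$, and $k\ne i$ if $S=\{i\}\times J'$. Its type and its *tag* are $k$, and its color is $\chi(c)=(c,k)$.
- A *key* is a triple $(c,i,j)$, where $c$ is a register, $i\in I$, and $j\in J$. It has type $(i,j)$, *index* $i$, tag $i\oplus j$, and color $(c,i\oplus j)$.

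Write $\tau(x)$ for the tag of $x$. Let $K(x)=\{\chi(x)\}\times J$, a set of keys of index $\tau(x)$, and extend $K$ to sets by taking unions. Let $[S]$ be the set of elements whose type lies in the block $S$. The map $\chi$ is injective on $[S]$.

For an element $y$, let $S_y$ be its block if it is a register, and $\varnothing$ otherwise. Put $C(y)=[S_y]$ and $D(y)=K(C(y))$. Let $G(y)$ consist of the registers $u$ such that
$$y\notin K(u)\cup C(u)\cup D(u),\qquad u\notin C(y),$$
and, if $y$ is a register, $\tau(y)\Rightarrow\tau(u)$. All products $yx$ will lie in
$$R(y)=G(y)\cup K(y)\cup C(y).$$

**Lemma 2 (Absence of conflicts).** The sets $G(y),K(y),C(y),D(y)$ are pairwise disjoint. If $u\in R(y)$, then $y\notin R(u)\cup D(u)$.

*Proof.* The set $G(y)$ consists of registers outside $C(y)$, so it misses the other three. The restrictions on a register $y$ ensure that $C(y)$ contains no key of index $\tau(y)$ and no element of tag $\tau(y)$. Hence $K(y)$ misses $C(y)$ and $D(y)$. These last two sets are disjoint by (1).

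Let $u\in R(y)$. If $y\in G(u)$, the definition of $G(u)$ forces $u\in G(y)$. This contradicts asymmetry of $\Rightarrow$. It remains to exclude $y\in K(u)\cup C(u)\cup D(u)$.

For $u\in G(y)$, this is part of the definition. For $u\in K(y)$, the sets $C(u)$ and $D(u)$ are empty, and (1) gives $y\notin K(u)$. For $u\in C(y)$, the element $y$ is a register, so only $y\in C(u)$ is possible. That again contradicts asymmetry. ∎

For $u\in R(y)$, we define a block $S(y,u)$ that will cover every $x$ with $yx=u$. In the following table, $i=\tau(y)$.

| $u$ | $S(y,u)$ |
|---|---|
| $(k,h,S)\in G(y)$ | $\{h\}$ |
| $u\in C(y)$ | $\{\tau(u)\}\times J$ |
| $(\chi(y),j)$ with $j\in V$ | $\{j\}$ if $j\ne i$, otherwise $\varnothing$ |
| $(\chi(y),\alpha)$ | $S_y$ |
| $(\chi(y),\beta)$ | $\{i\}\times(J\setminus\{\beta\})$ |
| $(\chi(y),\gamma)$ | $\{i\}\times\{\beta\}$ |

In every row,
$$u\notin[S(y,u)]\cup K([S(y,u)]).\tag{2}$$
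The first row uses $h\ne k$, the second uses (1), the third uses $j\ne i$, and the fourth uses Lemma 2. In the last two rows, the block omits the type of $u$, and (1) excludes the other set.

Define $y\diamond x$ by three disjoint cases.

1. If $x\in D(y)$, the product is the unique $w\in C(y)$ with $x\in K(w)$.
2. If $x\in R(y)$, the product is $(\chi(y),j)$. Here $j=\tau(x)$ for $x\in G(y)$, $j=\alpha$ for $x\in C(y)$, $j=\gamma$ for $x=(\chi(y),\beta)$, and $j=\beta$ for the other members of $K(y)$.
3. Otherwise, let $h$ be the type of $x$. Let $S=S(x,y)$ if $y\in R(x)$, and $S=\varnothing$ if not. The product is a fixed choice of register $(k,h,S)\in G(y)$.

We check that the choice in case 3 exists. By (2), $y\notin[S]\cup K([S])$. We need $\tau(y)\Rightarrow k$ if $y$ is a register, and $k\Rightarrow k'$ if $S=\{k'\}$ with $k'\in V$. When both conditions apply, $\tau(y)\ne k'$ because $y\notin[S]$. Thus at least four values of $k$ meet them.

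The remaining conditions exclude at most three values. One is $h$. Another is $i$, when $S=\{i\}\times J'$. The third is the index of $y$ if $y$ is a key, or the member of $S_y\cap V$ if $y$ is a register.

**Theorem 2 (Finite model of E23354).** This nontrivial finite magma satisfies $x\simeq((yx)y)(x(xz))$.

*Proof.* Put $u=yx$. In each of the three cases, $u\in R(y)$ and $x\in[S(y,u)]$. For $x\in G(y)$ this uses $\tau(x)\ne\tau(y)$, which holds because either $\tau(y)\Rightarrow\tau(x)$ or $\tau(y)\notin V$.

By Lemma 2, the product $p=uy$ falls under case 3. Its block is $S(y,u)$, so $x\in C(p)$. Also $xz\in R(x)$, so case 2 gives $x(xz)\in K(x)$. Case 1 now gives $p\diamond(x(xz))=x$. ∎

## 4 Counting obstructions to finite models

### 4.1 Reversing a local rule

The next lemma is the standard periodic-point argument for injective cellular automata; see [3,5].

**Lemma 3 (Reversal).** Let $M$ be a finite magma with a second operation $\circ$. If $(y\circ x)(x\circ z)=x$ for all $x,y,z$, then
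$$(yx)\circ(xz)=x\quad\text{for all }x,y,z.\tag{3}$$

*Proof.* On $M^{\mathbb Z_3}$, define $F(a)_i=a_i\circ a_{i+1}$ and $H(a)_i=a_{i-1}a_i$. The hypothesis says that $HF$ is the identity. By finiteness, $FH$ is the identity too, which is (3). ∎

**Proposition 1.** Every finite model of E21714 or E21866 is trivial.

*Proof.* E21714 is a substitution instance of E21866, so assume E21714. It is the hypothesis of Lemma 3 for $x\circ z=x(xz)$.

Fix $a,w$, and put $c=a\circ w$ and $b=c\circ w$. Equation (3) gives $a=(aa)\circ c$, so the law gives $ab=c$. The law also gives $a=(a\circ a)c$. Since $b=c(cw)$, equation (3) gives $a\circ b=c$. Therefore $ac=a(ab)=c$, and we have proved
$$a(a\circ w)=a\circ w\quad\text{for all }a,w.$$
Consequently, for every $z$,
$$c=(ac)\circ(cz)=c\circ(cz)=c(c\circ z)=c\circ z.$$
By (3), every element has the form $a\circ w$. Hence $x\circ z=x$ identically, and (3) becomes $yx=x$. Then $x=x\circ z=x(xz)=z$. ∎

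**Proposition 2.** Every finite model of E22446 is trivial.

*Proof.* The law gives
$$x\to(xw)w\to w\quad\text{for all }x,w.\tag{4}$$
Lemma 3 applies to $x\circ z=(xz^2)z^2$. It gives $x=((yx)w)w$ for $w=(xz)^2$. In particular, $x\to(xz)^2$. It also shows that whenever $x\to b$, the element $b$ has the form $(xw)w$. The law therefore yields
$$a\to x^2\ \text{ and }\ x\to b\quad\Longrightarrow\quad ab=x.\tag{5}$$
Taking $a=b=m$, we obtain
$$x\to m\to x^2\quad\Longrightarrow\quad m^2=x.\tag{6}$$

We claim that $x\to b$ implies $xb=x^2$. Put $c=xb$. If $a\to x^2$, then $(ab)b=c$ by (5), so $a\to c$ by (4). Choose $y$ with $c\to y\to c^2$, so that $y^2=c$ by (6). Next choose $m$ with $y\to m\to x^2$. Then $m\to c=y^2$, so $m^2=y$. Now $m\to c\to m^2$, so $c^2=m$. Finally, $x\to(xb)^2=m\to x^2$ gives $m^2=x$. Hence $y=x$ and $c=x^2$, as claimed.

In particular, $x\to b$ implies $x^2\to b$. Write $x_1,x_2,x_3$ for the successive squares of $x$, and choose $b$ with $x\to b$. Then $x_1\to b$ and $x_2\to b$. The claim gives $x_2b=x_3$, while (5) gives $x_2b=x$. Thus $x_3=x$.

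From $x_1\to x$ we get $x_2\to x$ and then $x_3\to x$. So every vertex has a loop. Using the loop at $x_1$, equation (5) gives $x_1b=x$, while the claim gives $x_1b=x_2$. Hence $x_2=x$, and $x_1=x_3=x$.

For an edge $a\to b$, the claim now gives $ab=a$, and (5) gives $ab=b$. All edges are therefore loops, and (4) forces $x=w$. ∎

### 4.2 Counting in the column graph

**Proposition 3.** Every finite model of E17286 is trivial.

*Proof.* The law says that $a\diamond z(z(xz))=x$ whenever $a\to x$.

*Regularity.* For all $a,z$, the map
$$\operatorname{Out}(a)\longrightarrow\operatorname{In}(z),\qquad x\longmapsto xz\tag{7}$$
is injective. Every out-degree is therefore at most every in-degree. The two degree sums agree, so (7) is always bijective.

*Unique paths.* Call $b$ a *key* if $b=z(zu)$ for some edge $u\to z$. For any $a$, there is exactly one $x\in\operatorname{Out}(a)$ with $xz=u$, and $ab=x$. Every element has an in-neighbor, so $\operatorname{In}(b)=\{x:xz=u\}$. Thus
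$$\text{if $b$ is a key, then $ab$ is the unique $x$ with }a\to x\to b.\tag{8}$$
If $z$ is itself a key, (8) shows that $xz=u$ exactly when $x\to u$. Hence
$$u\to z\text{ and $z$ is a key}\quad\Longrightarrow\quad\operatorname{In}(z(zu))=\operatorname{In}(u).\tag{9}$$
Every $u$ has a key as an out-neighbor, namely $w(w(uw))$ for any $w$. By (9), every element has the same in-neighbors as some key. By (8), there is exactly one two-step path from any vertex to any vertex.

*Coordinates.* Let $\kappa(u)\ge1$ count the keys in $\operatorname{Out}(u)$. For such a key $z$, put $v=zu$ and $b=zv$. Then $b\to v\to b$ by (9), so $b$ determines $v$. By (7), $v$ determines $z\in\operatorname{Out}(u)$. There are thus at least $\kappa(u)$ keys with in-neighborhood $\operatorname{In}(u)$.

If $a\to u$, all these keys lie in $\operatorname{Out}(a)$, so $\kappa(a)\ge\kappa(u)$. The graph is strongly connected, so $\kappa$ is constant. Every key in $\operatorname{Out}(a)$ therefore has in-neighborhood $\operatorname{In}(u)$. Since $u\in\operatorname{Out}(a)$ was arbitrary, the distinct in-neighborhoods $P_i$ partition $M$.

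Give $x$ the coordinates $(i,j)$ if $\operatorname{In}(x)=P_i$ and $x\in P_j$. By uniqueness of two-step paths, each coordinate pair occurs exactly once. Moreover, $(i,j)\to(k,l)$ exactly when $j=k$.

*Collapse.* Suppose that $u=(i,j)$ and $z=(j,k)$ are keys. Then $zu=(k,i)$ by (8). The key $z(zu)$ has first coordinate $i$ by (9), and it has an edge to $zu$. Hence
$$(j,k)\diamond(k,i)=(i,k),\quad\text{and $(i,k)$ is a key.}\tag{10}$$
Let $F(i)=\{j:(i,j)\text{ is a key}\}$. If $j\in F(i)$, then $F(j)\subseteq F(i)$ by (10). Equality holds because $\kappa$ is constant.

For $j,k\in F(i)$, the elements $(j,j)$, $(j,k)$, and $(k,j)$ are therefore keys. The product $(j,k)\diamond(k,j)$ equals $(j,k)$ by (10) and $(k,k)$ by (8). So $j=k$, and $F(j)=\{j\}$ whenever $j$ lies in some $F(i)$.

Every $j$ does lie in some $F(i)$. Choose an edge $v\to u$ such that $v$ has first coordinate $j$. By (7), $v=zu$ for some $z\in\operatorname{Out}(u)$. Then $zv$ is a key with second coordinate $j$. The keys are thus exactly the elements $(j,j)$.

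Finally, take any $i,j$ and put $u=(i,j)$, $z=(j,j)$, and $v=zu$. By (9), the key $b=zv$ is $(i,i)$. From $b\to v\to u$ we get $v=b$. Then $b=zb=(j,i)$ by (8). Hence $i=j$, and $M$ is trivial. ∎

## 5 Infinite tree models

As in [10], the default product in each model is a free pair. We specify the exceptional products through a relation $x\triangleright b$, read as "$b$ decodes to $x$".

In the first two subsections, the carrier is the set of finite binary trees generated from a leaf $\mathsf e$ by $\langle-,-\rangle$. Write $|x|$ for the number of nodes of $x$, and $r(x)$ for its right child when $x$ is a pair. In both subsections,
$$a\to x\quad\text{means}\quad a=\langle t,x\rangle\text{ for some }t,\ \text{ or }\ a\triangleright x.$$

### 5.1 A model of E21866

Let $\triangleright$ be the least relation satisfying
$$a\triangleright\langle a,\langle a,w\rangle\rangle,\qquad\qquad a\to p\to c\ \Longrightarrow\ a\triangleright\langle a,c\rangle.$$
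Put $N(a)=\{c:a\triangleright\langle a,c\rangle\}$. Define $a\diamond b=x$ if $x\triangleright b$ and $x\in N(a)$. Such an $x$ is the left child of $b$, so it is unique. If there is none, define $a\diamond b=\langle a,b\rangle$. In both cases, $ab\to b$ and $ab\in N(a)$.

**Lemma 4.** If $y,c\in N(a)$ and $y\triangleright c$, then $a\triangleright y$.

*Proof.* Every $c\in N(a)$ has one of the following forms:

1. $c=\langle a,w\rangle$ for some $w$;
2. $c=r(r(a))$;
3. $r(a)\triangleright c$;
4. $a\triangleright p\triangleright c$ for some $p$.

Indeed, the only other way to apply the second rule has $a\triangleright p$ and $r(p)=c$. Then $p=\langle a,c\rangle$, so this step does not occur in a shortest derivation.

Elements of forms 1 and 4 are larger than $a$, and those of form 3 are larger than $r(a)$. Hence $r(a)\notin N(a)$, and $r(r(a))$ is the smallest member of $N(a)$ when it exists. Also $a\notin N(a)$, by induction on size: only form 3 is possible, and it gives $a=\langle p,p\rangle$ with $p\in N(p)$.

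Now $y$ is the left child of $c$. The preceding observations exclude forms 1, 2, and 3. In form 4, $y=p$. ∎

**Proposition 4.** This infinite magma satisfies E21866, and hence its substitution instances E21714, E21864, and E21865.

*Proof.* Put $c=xw\in N(x)$. Then $x\triangleright xc$, by definition if $xc$ is the default pair and by Lemma 4 otherwise. For $a=y(zx)$, we have $a\to zx\to x$, so $x\in N(a)$. Thus $a(xc)=x$. ∎

### 5.2 A model of E17286

Now let $\triangleright$ be the least relation satisfying
$$x\triangleright\langle z,\langle z,\langle x,z\rangle\rangle\rangle,\qquad\qquad x\to u\triangleright z\ \Longrightarrow\ x\triangleright\langle z,\langle z,u\rangle\rangle.\tag{11}$$
Put $\rho(x)=|r(x)|$ for pairs, and $\rho(\mathsf e)=0$. Induction on derivations shows that $x\to y$ implies $\rho(x)\le|y|$, and that
$$x\triangleright y=\langle z,\langle z,u\rangle\rangle\quad\Longrightarrow\quad\rho(x)\le|u|<\rho(y).\tag{12}$$
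In particular, there are no loops.

Say that $x$ *owns* $\langle z,\langle z,\langle x,z\rangle\rangle\rangle$. Call $u$ the *parent* of $\langle z,\langle z,u\rangle\rangle$ if $u\triangleright z$. By (12), an owned element has no parent. A *key* is an element with an owner or a parent. Every key has the form $\langle z,\langle z,u\rangle\rangle$ with $u\to z$, so it is determined by its right child.

The *chain* of $y$ consists of $y$ and its iterated parents. By (11), $x\to y$ holds exactly when this chain contains a *witness* $y_0$ such that $r(x)=y_0$ or $x$ owns $y_0$.

**Lemma 5.**

1. If $u\to z$, then $\langle z,u\rangle$ is not a key. If $y$ is a key, then no $\langle t,y\rangle$ is a key.
2. For any $a,y$, there is at most one $x$ with $a\to x\to y$.
3. There is no cycle $z\to v\triangleright u\to z$.

*Proof.* (1) A failure of either assertion gives elements $u,z$ with both $u\to z$ and $\langle z,u\rangle\to z$. By size, the second edge has witness $u$, so $u$ is in the chain of $z$. Let $y_0$ witness the first edge. If $u$ owns $y_0$, then $y_0$ ends the chain but is larger than $u$, which is impossible. Otherwise $y_0=r(u)$. This is also impossible, since chain members smaller than $u$ have size at most $|r(r(u))|$.

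(2) Suppose that $x\ne\tilde x$ are two such elements, with $|x|\le|\tilde x|$. If $\tilde x=r(a)$, then $a\triangleright x$ and $|x|>\rho(a)=|\tilde x|$. So $a\triangleright\tilde x$, and $\tilde x$ is a key.

Let $y_0,\tilde y_0$ be witnesses for $x,\tilde x$ in the chain of $y$. If $\tilde x$ owns $\tilde y_0$, then $\tilde y_0$ ends the chain and is its only owned member. This forces $r(x)=y_0$ and $|x|>|\tilde x|$. Hence $r(\tilde x)=\tilde y_0$.

By part 1, $\tilde y_0$ is not a key. It therefore ends the chain, and no chain member is owned. So $r(x)=y_0$, and $|x|>|\tilde y_0|=\rho(\tilde x)>\rho(a)$. Thus $x\ne r(a)$, and $x$ is a key too. Part 1 now gives $y_0=\tilde y_0$, so $x=\tilde x$.

(3) Write $u=\langle t,\langle t,w\rangle\rangle$, so that $\rho(v)\le|w|<\rho(u)$. If $u\triangleright z$, then (12) shows that every out-neighbor $v$ of $z$ has $\rho(v)\ge\rho(u)$, a contradiction. So $z=\langle t,w\rangle$. The relation $z\triangleright v$ would give $\rho(v)>|w|$, so $v=w$. But $w$ cannot own $u$, so $w\triangleright u$ requires the loop $w\to w$. ∎

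Define $a\diamond b=x$ if $a\to x\triangleright b$, and $a\diamond b=\langle a,b\rangle$ if there is no such $x$. By Lemma 5(2), this is well defined. Again $ab\to b$.

**Proposition 5.** This infinite magma satisfies E17286.

*Proof.* Put $u=xz$, so $u\to z$. Lemma 5(3) gives $zu=\langle z,u\rangle$, and Lemma 5(1) gives $z(zu)=\langle z,\langle z,u\rangle\rangle$. Either $u=\langle x,z\rangle$ or $x\to u\triangleright z$. In both cases, (11) gives $x\triangleright z(zu)$. Since $yx\to x$, the law follows. ∎

### 5.3 A model of E22446

In this model, squaring is a permutation of order three. The carrier is the least set containing $(\mathsf e,i)$ and $(\langle a,b\rangle,i)$ for all its elements $a,b$ and all $i\in\mathbb Z_3$. We abbreviate $(\langle a,b\rangle,0)$ to $\langle a,b\rangle$, and only these elements are called *pairs*. A prime adds one to the outer coordinate $i$. Thus $x'''=x$, and at most one of $x,x',x''$ is a pair. Size counts tree nodes, so $|x'|=|x|$.

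We define a partial parent map and two relations together. The element $\langle x,b\rangle$ has *parent* $x'$ if $x\triangleright b$. All other elements are *roots*. Write $w\preceq y$ if $w$ is $y$ or an iterated parent of $y$. Write $x\sim y$ if $x$ and $y$ have the same root.

Put $a\to y$ if one of the following holds:

- **(T)** $a''\sim y$;
- **(P)** $a=\langle t,w\rangle$ and $w\preceq y$;
- **(K)** $\langle\langle a,w\rangle,w\rangle\preceq y$ for some $w$ with $w\not\preceq a'$;
- **(E)** $a=\langle t,w\rangle$, $w\preceq t'$, and $\langle t'',w\rangle\preceq y$.

Put $a\triangleright y$ if one of the following holds:

- $a=y'$;
- $a$ has an edge to the parent of $y$;
- (K) holds with $y=\langle\langle a,w\rangle,w\rangle$;
- (E) holds with $y=\langle t'',w\rangle$.

Then $a\triangleright y$ implies $a\to y$. The definition is a recursion on size: parents of elements of size at most $n$ determine both relations on those elements, and these relations determine the parents at size $n+1$.

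Parents are smaller than their children, so a root is the unique smallest member of its class. We use three consequences.

- **(F1)** Every non-pair is a root. Hence $x,x',x''$ lie in different classes.
- **(F2)** Let $y$ be a non-pair. Then $a\to y$ exactly when $a=\langle t,y\rangle$ for some $t$, or $a=d'$ with $y\preceq d$. Also, $a\triangleright y$ exactly when $a=y'$.
- **(F3)** If $a\to y$, $|y|<|a|$, and $a''$ is a non-pair, then (P) holds. In particular, $\langle t,w\rangle\triangleright w$ never holds, so the pair displayed in (K) is a root.

Let $y$ have root $o$. Call an in-neighbor $x$ of $y$ *special* if (K) holds, or if $o$ is a non-pair and $x=o'$. There is at most one special in-neighbor. It has size at most $|o|$, and it is smaller than every pair in the class of $y$.

Every other in-neighbor $x$ is *ordinary*. It is either a pair satisfying (P) or (E), or it equals $c'$ for a pair $c\sim y$. In both cases, $x'$ is a non-pair and $|x|\ge|o|$.

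**Lemma 6.** If $x\to y$, then $y\not\sim x'$ and $y\not\sim x$.

*Proof.* Under (T), use (F1). Under (K), the root of $y$ is larger than $x$. Otherwise $x=\langle t,w\rangle$, and the class of $y$ contains $w$ or $\langle t'',w\rangle$. This element has size at most $|x|$ and differs from both $x$ and $x'$. Since $x'$ is a root, the first assertion follows.

If $y\sim x$, then $x$ is not a root, so $t\triangleright w$ and $t'\sim y$. Under (P), this gives $w\sim t'$, contrary to the first assertion. Under (E), the element $\langle t'',w\rangle$ is not a root either. Its parent $t$ then satisfies $t\sim t'$, contrary to (F1). ∎

**Lemma 7 (Absence of exceptions).** If $w\to z$ and $y\to z$, then there is no edge $w\to y'$.

*Proof.* Suppose that there is one, and let $o$ be the root of $z$. By Lemma 6, $w\ne y$, and none of $w,y,y'$ is equivalent to $z$.

First let $y$ be an ordinary in-neighbor of $z$. Fact (F2) leaves two forms for $w$. Both have $|w|\ge|y|\ge|o|$, so the edge $w\to z$ is not of kind (K).

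- Let $w=d'$ with $y'\preceq d$. Kind (T) would give $y'\sim z$, so $w$ is a pair. Then $d$ is a root, so $d=y'$ and $y=w'$. Since $y$ is ordinary, $w\sim z$, a contradiction.
- Let $w=\langle t,y'\rangle$. Kind (T) is excluded by $|w|>|o|$, and (P) would give $y'\sim z$. Under (E), the pair $\langle t'',y'\rangle\preceq z$ is larger than $o$, so $t''\triangleright y'$. By (F2), $t=y$. The parent of this pair is then $y$, so $y\sim z$, a contradiction.

Now let $y$ be special. Then $w$ is ordinary and $|y|\le|w|$. If $w=c'$ for a pair $c\sim z$, the edge $w\to y'$ must be of kind (T), giving $y'\sim z$.

So $w=\langle t,u\rangle$, and $w\to z$ is of kind (P) or (E). In both cases $|y|<|w|$, so $u\preceq y'$ by (F3). This excludes (P). Hence $u\preceq t'$ and $v=\langle t'',u\rangle\preceq z$. In particular, $t'\sim y'$.

If $v=o$, then $y\to z$ is of kind (K), whose side condition contradicts $u\preceq y'$. Thus $v$ has parent $t$, so $t\sim z$ and $|y|\le|t|$. If $t'$ is a non-pair, it is the root of $y'$, and size forces $y=t\sim z$. If $t'$ is a pair, then $t=o$ and $y=t'$, giving $t'\sim t''$. Both are contradictions. ∎

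**Lemma 8 (Functionality).** If $x\to y$, $\tilde x\to y$, $a\to x'$, and $a\to\tilde x'$, then $x=\tilde x$.

*Proof.* Suppose that $x\ne\tilde x$, and let $o$ be the root of $y$. We may assume that $x$ is ordinary and $|\tilde x|\le|x|$. Then $x'$ is a root, so $\tilde x'\not\sim x'$.

Apply (F2) to $a\to x'$. The form $a=\langle t,x'\rangle$ is excluded by (F3), applied to $a\to\tilde x'$. So $a=d'$ with $x'\preceq d$. The edge $a\to\tilde x'$ is not of kind (T), and by size it is not of kind (K). Hence $a=\langle t,w\rangle$ is a pair. It follows that $d=x'$ and $x=a'$. Since $x$ is ordinary, $a\sim y$.

Under (E), $\tilde x'$ would be a pair of size at least $|a|$. Then $\tilde x$ would be special without being smaller than the pair $a$. So (P) holds, and $w\preceq\tilde x'$.

If $\tilde x$ is ordinary, then $w=\tilde x'$ is a non-pair and $|a|>|w|\ge|o|$. Thus $t\triangleright w$, and (F2) gives $t=w'$. The parent of $a$ is then $w''=\tilde x$. So $\tilde x\sim y$, contrary to Lemma 6.

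If $\tilde x$ is special, the side condition in (K) excludes $a=o$. Thus $t\triangleright w$ and $t'\sim y$. If $t'$ is a pair, then $|w|\le|\tilde x|<|t|$, and (F3) makes $t$ a pair as well, which is impossible. Otherwise $t'=o$ and $\tilde x=t''$. Then $w\preceq t$ and $t\to w$, contrary to Lemma 6. ∎

Define
$$a\diamond b=\begin{cases}x&\text{if }a\to x'\text{ and }x\triangleright b,\\ t''&\text{if }a=\langle t,b\rangle\text{ and }b\preceq t',\\ \langle a,b\rangle&\text{otherwise.}\end{cases}$$
The first branch is single-valued by Lemma 8. By Lemma 7, it never applies when $a\to b$, so it does not overlap the second. In all three branches, $ab\to b$. Since $x\to x''$ and $x'\triangleright x$, we also have $xx=x'$.

**Proposition 6.** This infinite magma satisfies E22446.

*Proof.* Since $y(xx)\to x'$, it suffices to prove $x\triangleright(xz)z$. Put $u=xz$. As $u\to z$, the first branch does not apply to $uz$. We consider the branch that produced $u$.

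In the first branch, $x\to u'$ and $u\triangleright z$. By (F3), $u$ is not of the form $\langle t,z\rangle$. So $uz=\langle u,z\rangle$, which has parent $u'$. Hence $x\triangleright uz$.

In the second branch, $x=\langle t,z\rangle$, $z\preceq t'$, and $u=t''$. If $u$ is a pair, then $z=t'$ has the same size as $u$, so $z$ is not its right child. In any case $uz=\langle t'',z\rangle$, and $x\triangleright uz$ by (E).

In the third branch, $u=\langle x,z\rangle$. If $z\preceq x'$, then $uz=x''$, and $x\triangleright x''$. Otherwise $uz=\langle\langle x,z\rangle,z\rangle$, and $x\triangleright uz$ by (K). ∎

## 6 The resulting classifications

**Theorem 3 (Twelve classifications in Open-24).**

1. E17260, E28740, E23354, and E23337 have nontrivial finite models. They are not Austin laws.
2. E17286, E28626, E21714, E24200, E21866, E24201, E22446, and E22591 are Austin laws.

In addition, all sixteen laws in Table 1 have infinite models.

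*Proof.* Part 1 follows from Theorems 1 and 2. For part 2, Propositions 1–3 supply the finite side and Propositions 4–6 supply the infinite side. Infinite direct powers give infinite models for the laws in part 1, and Proposition 4 covers the last two rows of Table 1. Opposite magmas handle all the duals. ∎

## 7 Related work

**Austin laws and infinite models.** Austin [1] initiated the subject, and Kisielewicz [7] exhibited short examples. Our laws come from ETP's order-five study [4]. The closest work is Zhao et al. [10], which poses the question answered by Theorem 1. Section 5 adopts their pattern of default pairs, inductively defined exceptions, and size arguments for functionality. The particular relations and their analysis are new, to our knowledge. Janota, Rawson, and Schulz [6] extract possibly infinite models from saturations, for laws of order at most four.

**Finite models and finite obstructions.** ETP's finite constructions include small tables, linear models, and extensions of smaller models [2]. The models in Section 3 instead start from a colored set and prescribe what each product must record. Graphs with unique two-step paths, as in Proposition 3, are classical in the study of central groupoids [8]. Lemma 3 is a special case of the surjectivity of injective cellular automata [5], and its two identities define Boykett's semicentral bigroupoids [3]. We claim only its application to these laws.

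## 8 Limitations and future work

The proofs have not been formalized, and the two finite models have not been checked by computer. We made no attempt to minimize their sizes. The least size of a nontrivial model of E17260 remains unknown.

Six duality classes in Open-24 remain undecided here. For two of them, E21864 and E21865, Proposition 4 leaves only the finite side. Both imply $(z\circ x)(x\circ z)=x$ for $x\circ z=x(xz)$. This gives a bijection on pairs in a finite model, but Proposition 1 uses the stronger statement about triples.

## 9 Conclusion

The two Open-24 laws with trace-tree models in [10] cannot be added to that paper's Austin classifications, because they also have nontrivial finite models. The same holds for one further dual pair. Eight other laws of Open-24 are Austin. Thus order-five Austin laws exist outside ETP's ten known examples and 96 candidates.

## References

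1. A. K. Austin. A note on models of identities. *Proc. Amer. Math. Soc.* 16 (1965), 522–523.
2. M. Bolan et al. The Equational Theories Project: Advancing collaborative mathematical research at scale. arXiv:2512.07087 (2025).
3. T. Boykett. Efficient exhaustive listings of reversible one dimensional cellular automata. *Theoret. Comput. Sci.* 325 (2004), 215–247.
4. Equational Theories Project. Order 5 Austin laws. Chapter of the project blueprint, https://teorth.github.io/equational_theories/.
5. G. A. Hedlund. Endomorphisms and automorphisms of the shift dynamical system. *Math. Systems Theory* 3 (1969), 320–375.
6. M. Janota, M. Rawson, and S. Schulz. Case study: Saturations as explicit models in equational theories. arXiv:2602.16324 (2026).
7. A. Kisielewicz. Austin identities. *Algebra Universalis* 38 (1997), 324–328.
8. D. E. Knuth. Notes on central groupoids. *J. Combin. Theory* 8 (1970), 376–390.
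9. R. McKenzie. On spectra, and the negative solution of the decision problem for identities having a finite nontrivial model. *J. Symbolic Logic* 40 (1975), 186–196.
10. J. Zhao, B. Wu, T. Yang, and X. Miao. Trace-tree magmas: Proof-producing infinite countermodels and 28 new order-five Austin classifications. arXiv:2609.05690 (2026).
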